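# Lower Bounds for Group Shuffling via a Random Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group shuffle model of Abouei and Canonne, $n$ users are split into $k$ groups, and each group anonymizes its messages separately. The main theorem about this model says that privately summing the users' bits requires mean squared error $\Omega(k/\varepsilon^2)$. Its proof is a reduction, which leaves the substance of the argument to a lower bound for local privacy.

We give a short proof from the definitions, which also yields that local lower bound. It uses one application of Cauchy–Schwarz, the nonnegativity of a variance, and a telescoping sum. A single computation covers biased estimators, public randomness, and all $\varepsilon>0$ and $\delta<1$. As a by-product, we show that the optimal error is $\Theta(\min\{n^2,k/\varepsilon^2,k/\delta^2,n/\delta\})$ for $\varepsilon\le1$ and $\delta\le1/2$, which identifies the parameters for which the original statement holds.

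## 1 Introduction

The accuracy attainable under differential privacy (DP) [9] depends on whom the users trust, and summing $n$ bits is the standard illustration. A trusted curator can achieve mean squared error (MSE) $O(1/\varepsilon^2)$, and so can a single trusted shuffler [10]. In the local model (LDP), where nobody is trusted, the MSE is of order $n/\varepsilon^2$.

Abouei and Canonne [1] connected these extremes with the *group shuffle* model, which has $k$ independent shufflers. They showed that its MSE must be $\Omega(k/\varepsilon^2)$ [1, Theorem 6]. To do so, they keep one user in each group and quote the LDP lower bound for $k$ users.

There are several approaches to the quoted bound. Beimel, Nissim and Omri [4] go through a gap threshold problem. Another argument [6, 18] conditions independent random inputs on the transcript. In its MSE form this is very short, but it cannot give more than the prior variance of the sum, and so misses the factor $1/\varepsilon^2$. The shortest earlier routes to that factor that we know of come from statistics. One combines a contraction inequality with tensorization, Pinsker's inequality and Le Cam's method [8]. The other combines a Fisher information bound with the van Trees inequality [3]. Both concern a population parameter under pure DP. Further steps are needed to allow $\delta>0$, and to pass to the sum of the actual inputs, whose sampling variance is as large as the desired bound when $\varepsilon$ is constant.

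Our proof needs no reduction, statistical model, hypothesis test or tensorization. It rests on the following observations.

- Each group accounts for a share of the variance of the estimate, and the $k$ shares add up to at most the MSE.
- By privacy, flipping a bit can move the mean of the estimate appreciably only if its group has a large share before or after the flip.
- If all bits are flipped in random order, the mean has to move by about $n$, whereas a typical flip meets only about a $1/k$ fraction of the variance.

Versions of the first two observations have been used for *unbiased* protocols by Asi, Feldman and Talwar [2] and by Nikolov and Tang [14]. These are the closest works to ours. Our contribution is to join the two along a random path, which removes the unbiasedness assumption in a few lines.

**Organization.** Section 2 recalls the model, and Section 3 states the one lemma we need. Section 4 contains the results on binary summation, and Section 5 some open questions. The whole proof of the main theorem (Theorem 3) consists of Appendices A and B.2, which invoke no outside result on privacy or estimation.

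## 2 The model

There are $n$ users with inputs $x=(x_1,\dots,x_n)\in\{0,1\}^n$, divided into $k$ groups of size $n':=n/k$. Following [1], a protocol has a public random string $W\in\{0,1\}^r$ and three components.

- A *randomizer* lets each user turn their bit, $W$, and their own independent coins into a list of messages.
- The $i$-th *shuffler* permutes the messages of group $i$ uniformly and independently of the other shufflers. We call its output $Y_i$.
- An *analyzer*, possibly randomized, outputs a real number $F=\mathcal A(Y_1,\dots,Y_k,W)$.

We write $S(x):=\sum_jx_j$, and use a subscript $x$ for moments taken on input $x$. The MSE of the protocol is $\max_x\mathbb E_x[(F-S(x))^2]$. Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 1** ([1, Definition 1])**.** *A protocol is $(\varepsilon,\delta)$-group shuffle private if, for each value of $W$, the laws of $(Y_1,\dots,Y_k)$ on any two inputs differing in one bit are $(\varepsilon,\delta)$-close.*

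**Remark 1.** *Our lower bounds use only two properties, both conditional on $W$.*

1. *The $Y_i$ are independent, and the law of $Y_i$ depends only on the bits of group $i$.*
2. *Changing one bit of group $i$ replaces the law of $Y_i$ by an $(\varepsilon,\delta)$-close one.*

*The first holds by construction. The second is Definition 1 for events involving only $Y_i$. The case $k=n$ is non-interactive LDP.*

## 3 Relation between privacy and variance

A statistic can have very different means under two close distributions only if it is noisy under one of them. To quantify this, define for $\varepsilon>0$ and $0\le\delta<1$

$$\kappa=\kappa(\varepsilon,\delta):=\frac{\cosh\varepsilon-1+2\delta}{1-\delta}.$$

Since $\cosh\varepsilon-1\le\varepsilon^2$ on $[0,1]$, we have

$$\kappa\le2\varepsilon^2+4\delta\qquad\text{for }\varepsilon\le1,\ \delta\le1/2.\tag{1}$$

**Lemma 1.** *If $P$ and $Q$ are $(\varepsilon,\delta)$-close and $h$ is square-integrable under both, then*

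$$(\mathbb E_Qh-\mathbb E_Ph)^2\le\kappa\,(\operatorname{Var}_Ph+\operatorname{Var}_Qh).$$

This is a symmetric relative of the Hammersley–Chapman–Robbins inequality used in [14]. As observed there, approximate privacy requires looking at both neighboring inputs, since the variance at one of them may vanish.

We prove the lemma in Appendix A, and claim no novelty for its ingredients. The Cauchy–Schwarz step is the moment bound for triangular discrimination [15] (see also [7, Lemma 2.1]). The constant is that of the extremal pair of distributions of Kairouz, Oh and Viswanath [12], and the positive-part inequality we use to obtain it also appears in [17].

## 4 The error of binary summation

The bound $\Omega(k/\varepsilon^2)$ is stated in [1] without a range of parameters. Some restriction is necessary: for instance, always answering $n/2$ has MSE $n^2/4$, however small $\varepsilon$ is. We therefore first record what protocols can achieve. Fractions with denominator zero are read as $+\infty$.

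**Theorem 2.** *For $0<\varepsilon\le1$ and $0\le\delta\le1/2$, some $(\varepsilon,\delta)$-group shuffle private protocol for binary summation has MSE*

$$O\left(\min\left\{n^2,\ \frac k{\varepsilon^2},\ \frac k{\delta^2},\ \frac n\delta\right\}\right).$$

This follows from known protocols and serves only as a benchmark. Our main result is the following explicit form of the lower bound.

**Theorem 3** (Explicit form of [1, Theorem 6])**.** *Let $\varepsilon>0$ and $0\le\delta<1$. Every $(\varepsilon,\delta)$-group shuffle private protocol for binary summation has MSE at least*

$$\min\left\{\frac{n^2}{16},\ \frac{k}{64\,\kappa(\varepsilon,\delta)}\right\}.$$

*In particular, the MSE is $\Omega(k/\varepsilon^2)$ whenever $\sqrt k/n\le\varepsilon\le1$ and $\delta\le\varepsilon^2/2$.*

*Proof idea.* Let the MSE be $\sigma^2$, and ignore $W$. The variables $\mathbb E[F\mid Y_i]$ are independent, so their variances sum to at most $\sigma^2$. By Lemma 1, flipping a typical bit thus moves the mean of $F$ by $O(\sigma\sqrt{\kappa/k})$. But $n$ flips lead from the all-zeros input to the all-ones input, and together they must move the mean by at least $n-2\sigma$. The full proof is in Appendix B.2. □

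Applying Theorem 3 to blocks of users who hold the same bit handles larger values of $\delta$, and matches Theorem 2 throughout its range.

**Corollary 4.** *For $0<\varepsilon\le1$ and $0\le\delta\le1/2$, the optimal MSE of $(\varepsilon,\delta)$-group shuffle private binary summation is*

$$\Theta\left(\min\left\{n^2,\ \frac k{\varepsilon^2},\ \frac k{\delta^2},\ \frac n\delta\right\}\right).$$

*Hence, in this range, it is $\Omega(k/\varepsilon^2)$ exactly when $\varepsilon=\Omega(\sqrt k/n)$ and $\delta=O(\min\{\varepsilon,n'\varepsilon^2\})$.*

For $\varepsilon\ge1$, Theorem 3 gives $\Omega((1-\delta)ke^{-\varepsilon})$. This is again $\Omega(k/\varepsilon^2)$ if $\varepsilon$ is bounded and $\delta$ is bounded away from $1$. The exponential decay cannot be avoided in general, since for $k=n$ randomized response has MSE $ke^\varepsilon/(e^\varepsilon-1)^2$.

## 5 Discussion and future work

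The proof explains the factor $k$ directly: each group must supply variance of order $1/\varepsilon^2$ to protect its members, and the analyzer cannot cancel the contributions of independent groups against one another. Shuffling itself plays no role, so the bound persists if every group has a fully trusted curator. Some questions remain.

- Interaction between groups destroys the independence of the $Y_i$. Is there an equally short argument for interactive protocols?
- Does the same accounting give tight bounds for histograms or vector sums?
- What is the optimal leading constant, as a function of $\varepsilon$ and the group size?

# Appendices

## A Proof of Lemma 1

*Proof.* Let $M:=(P+Q)/2$, and write $dQ=(1+u)\,dM$ and $dP=(1-u)\,dM$. Then $|u|\le1$ and $\mathbb E_Mu=0$. With $\tau:=\tanh(\varepsilon/2)$, we have $e^\varepsilon=\frac{1+\tau}{1-\tau}$, and so

$$dQ-e^\varepsilon dP=\frac{2(u-\tau)}{1-\tau}\,dM.$$

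Apply closeness to the event $\{u>\tau\}$, and symmetrically to $\{u<-\tau\}$. Adding the two inequalities gives $\mathbb E_M(|u|-\tau)_+\le(1-\tau)\delta$. Since $u^2\le\tau^2+(1+\tau)(|u|-\tau)_+$, it follows that

$$\mathbb E_Mu^2\le\eta:=\tau^2+(1-\tau^2)\delta<1.$$

Now let $\Delta:=\mathbb E_Qh-\mathbb E_Ph=2\operatorname{Cov}_M(u,h)$. By Cauchy–Schwarz and the law of total variance,

$$\Delta^2\le4\eta\operatorname{Var}_Mh=\eta\left(2\operatorname{Var}_Ph+2\operatorname{Var}_Qh+\Delta^2\right).$$

Rearranging proves the lemma, because $\frac{2\eta}{1-\eta}=\frac{2\sinh^2(\varepsilon/2)+2\delta}{1-\delta}=\kappa$. □

## B Proofs for binary summation

### B.1 Proof of Theorem 2

We use the following protocol. It is not needed for any lower bound.

**Theorem 5** ([10, Lemma 8 and proof of Lemma 11])**.** *For $\gamma\in(0,1]$, $q\in(0,1)$, and any number of users, there is a $(\gamma,0)$-private single-shuffler protocol with messages in $\{-1,+1\}$ and the following property. On an input with $s$ ones, the sum of the messages is distributed as $B+Z$, where $B\sim\mathrm{Bin}(s,1-q)$ and $Z$ is an independent integer variable with $\mathbb P[Z=z]\propto e^{-\gamma|z|/2}$.*

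*Proof of Theorem 2.* Take the best of three protocols. The first sends nothing and answers $n/2$, with MSE $n^2/4$.

In the second, available when $\delta>0$, a user holding $1$ sends a fixed message with probability $\delta$, and nothing else is sent. Changing one bit affects the transcript with probability at most $\delta$, so this is private. The number of messages divided by $\delta$ is unbiased and has variance at most $n/\delta$.

The third runs a shuffle protocol in every group and adds the estimates, as in [1, Theorem 4]. Use Theorem 5 with $\gamma:=\max\{\varepsilon,\delta\}$ and $q:=1/(2n')$. The sum of all messages divided by $1-q$ is unbiased, with variance at most $4k(\frac12+\operatorname{Var}Z)=O(k/\gamma^2)$. Each bit affects only one of the independent groups, so the protocol is $(\gamma,0)$-private. This suffices if $\gamma=\varepsilon$. It also suffices if $\gamma=\delta$, since $P(E)\le e^\delta Q(E)$ implies $P(E)-Q(E)\le1-e^{-\delta}\le\delta$. □

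### B.2 Proof of Theorem 3

The first step below is Hájek's projection inequality [11], whose proof we include. The random ordering in the last step is the classical device of Shapley [16] and Lubell [13]. Sweeping from all zeros to all ones is also familiar from fingerprinting arguments [5].

*Proof.* We may assume that the MSE, $\sigma^2$, is finite. On input $x$, define

$$\mu(x):=\mathbb E_xF,\qquad H_i:=\mathbb E_x[F\mid Y_i,W],\qquad v_i(x):=\mathbb E\big[\operatorname{Var}_x(H_i\mid W)\big].$$

**Sharing the variance.** Given $W$, the $H_i$ are independent, and $\operatorname{Cov}_x(F,H_i\mid W)=\operatorname{Var}_x(H_i\mid W)$. Hence

$$0\le\operatorname{Var}_x\Big(F-\sum_iH_i\,\Big|\,W\Big)=\operatorname{Var}_x(F\mid W)-\sum_i\operatorname{Var}_x(H_i\mid W).$$

Averaging over $W$, we get for every $x$

$$\sum_{i=1}^kv_i(x)\le\operatorname{Var}_xF\le\sigma^2.\tag{2}$$

**Flipping one bit.** Let $x$ and $x'$ differ in one bit of group $i$. By independence, $H_i=h(Y_i,W)$, where $h$ averages the analyzer's output over its coins and the other groups' messages. Those groups have the same inputs in $x$ and $x'$, so the same $h$ serves for both. Apply Lemma 1 to $h(\cdot,w)$ and the two laws of $Y_i$ given $W=w$. Averaging over $w$ with Jensen's inequality gives

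$$(\mu(x')-\mu(x))^2\le\kappa\,\big(v_i(x)+v_i(x')\big).\tag{3}$$

**Flipping all bits.** Starting from $x^0=(0,\dots,0)$, turn the bits to $1$ in uniformly random order. Let $x^t$ be the input after $t$ flips, and $i_t$ the group of the $t$-th flipped bit.

Given $x^t$, that bit is uniform among the $t$ ones of $x^t$. It therefore lies in any given group with probability at most $n'/t$. Given $x^{t-1}$ instead, it is uniform among the $n-t+1$ zeros of $x^{t-1}$. So (2) yields

$$\mathbb E\,v_{i_t}(x^t)\le\frac{n'\sigma^2}{t},\qquad\mathbb E\,v_{i_t}(x^{t-1})\le\frac{n'\sigma^2}{n-t+1}.$$

Also, $|\mu(x)-S(x)|\le\sigma$ for every $x$. Telescoping, and then using (3) and Jensen's inequality, we obtain

$$n-2\sigma\le\sum_{t=1}^n\mathbb E\big[\mu(x^t)-\mu(x^{t-1})\big]\le\sigma\sqrt{\kappa n'}\sum_{t=1}^n\left(\frac1{\sqrt t}+\frac1{\sqrt{n-t+1}}\right)\le4\sigma n\sqrt{\frac\kappa k},$$

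where the last step uses $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ and $n'=n/k$. Either $\sigma\ge n/4$, or the left side exceeds $n/2$ and $\sigma\ge\frac18\sqrt{k/\kappa}$. This is the claimed bound, and the final assertion of the theorem follows from (1). □

**Remark 2.** *Unequal groups, as in [1, Remark 4], are also covered. If every group has at least $m\ge1$ users, fix all but $m$ bits of each group to $0$. The properties of Remark 1 are preserved, so Theorem 3 holds with $km$ in place of $n$.*

**Remark 3.** *For an unbiased protocol, the left side of (3) equals $1$. Averaging over uniform $x$ gives $\mathbb E\,v_i(x)\ge1/(2\kappa)$ for each $i$, so $\sigma^2\ge k/(2\kappa)$ by (2). For $\delta=0$ and $k=n$, this is exactly the MSE of randomized response.*

### B.3 Proof of Corollary 4

*Proof.* The upper bound is Theorem 2. For the lower bound, set

$$\gamma:=\max\{\varepsilon,\delta\},\qquad b:=\min\left\{n',\ \max\left\{1,\left\lfloor\frac1{4\gamma}\right\rfloor\right\}\right\},\qquad m:=\left\lfloor\frac{n'}b\right\rfloor\ge\frac{n'}{2b}.$$

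In each group, form $m$ blocks of $b$ users. Give all users of a block the same bit, and give the leftover users $0$. If $F$ has MSE $\sigma^2$, then $F/b$ estimates the sum of the $km$ block bits with MSE at most $\sigma^2/b^2$.

Applying the privacy inequality $b$ times shows that the block bits satisfy the properties of Remark 1 with

$$\varepsilon':=b\varepsilon,\qquad\delta':=\delta\sum_{j=0}^{b-1}e^{j\varepsilon}.$$

Either $b=1$ or $b\gamma\le1/4$. In both cases $\varepsilon'\le1$ and $\delta'\le\min\{2b\delta,1/2\}$, so (1) gives $\kappa(\varepsilon',\delta')\le2b^2\varepsilon^2+8b\delta$. Theorem 3, whose proof used only those properties, now yields

$$\sigma^2\ge\min\left\{\frac{(bkm)^2}{16},\ \frac{b^2k}{64\,\kappa(\varepsilon',\delta')}\right\}\ge\min\left\{\frac{n^2}{64},\ \frac{k}{128\,(\varepsilon^2+4\delta/b)}\right\}.$$

Finally, $1/b\le1/n'+8\gamma$, so $\varepsilon^2+4\delta/b\le33\gamma^2+4\delta/n'$. Therefore $\sigma^2=\Omega(\min\{n^2,k/\gamma^2,n/\delta\})$, as required. □
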